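# Monotone likelihood approximations for stiff CTMCs at doubly logarithmic arithmetic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Bayesian inference for continuous-time Markov chains (CTMCs) on infinite spaces can be based on doubly-monotone approximations to the exponentials of finite rate matrices. Their cost grows with $\lambda$, the elapsed time multiplied by the largest rate. The growth is linear for uniformization and logarithmic for the skeletoid of Biron-Lattes, Bouchard-Côté and Campbell. We ask how much of it is necessary, counting exact real arithmetic operations, comparisons and scalar exponentials. For absolute error, none is. For relative error, which is what a likelihood requires, we introduce the *cascade*. It computes every entry of the exponential of any $N$-state rate matrix to relative error $\epsilon$ in $O(N^4\log(N/\epsilon)+N^3\log\log\lambda)$ operations. We also prove that every deterministic algorithm that does not nest exponentials needs $(1-o(1))\log_2\log\lambda$ operations, already for two states. Both upper bounds are attained by doubly-monotone approximations.

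## 1 Introduction

Continuous-time Markov chains (CTMCs) describe systems that jump among discrete states, such as epidemics, queues and chemical reactions. Many of these models are *stiff*: some transitions are much faster than the time scale of the observations. The Schlögl model is an example. Its rates are cubic in the number of molecules, so even a moderate truncation of its state space contains very fast states.

The likelihood of a discretely observed CTMC is a product of transition probabilities. Biron-Lattes et al. (2021), building on Georgoulas et al. (2017), obtain exact pseudo-marginal samplers from lower approximations to these probabilities. The approximations must increase with both the state-space truncation and an accuracy index. Stiffness enters their cost through $\lambda=t\max_x|q_{x,x}|$, where $Q$ is the truncated rate matrix and $t$ is the time between observations. Uniformization uses $O(\lambda)$ matrix products, and their skeletoid uses $O(\log\lambda)$. The best general methods we know of with entrywise relative guarantees also have cost logarithmic in $\lambda$ (Xue and Ye, 2013; Shao et al., 2014).

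This raises a question: **how must the cost of a transition probability depend on $\lambda$?**

The answer depends on how error is measured. For absolute error, we show that one matrix inversion and $O(\log(N/\epsilon))$ squarings suffice for $N$ states, whatever the rates. A Metropolis ratio, however, divides one likelihood by another, so it needs small *relative* error even in very small probabilities. Our main result is that for fixed $N\ge2$ and fixed relative error $\epsilon\le1/2$, the optimal number of operations is
$$\Theta(\log\log\lambda).$$
Here operations are exact, and the optimum is over deterministic algorithms that do not nest exponentials (Section 2.2).

The upper bound comes from truncating the state space further. We delete states one at a time, always choosing a state to which the chain returns often once its overall decay has been factored out. This writes $e^{tQ}$ as a sum of $N$ non-negative matrices. All entries of each summand share one exponential rate, up to factors controlled by $N$. After that rate is removed, the summand can be computed at a cost independent of $\lambda$. Only the search for the $N$ scalar rates depends on $\lambda$.

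The paper proceeds as follows. Section 2 fixes notation and the model of computation. Section 3 presents the two approximations, the lower bound, and the consequences for pseudo-marginal inference. Section 4 discusses earlier work, and Section 5 lists limitations. Implementation details and proofs are in the appendices.

## 2 Background

### 2.1 Rate matrices and doubly-monotone approximations

A real square matrix is *Metzler* if its off-diagonal entries are non-negative. It is a *rate matrix* if, in addition, its row sums are at most zero. Inequalities and absolute values of matrices are entrywise.

For a finite Metzler matrix $B$, let $\rho(B)$ be the largest real part of an eigenvalue. By Perron–Frobenius theory, $\rho(B)$ is itself an eigenvalue, and it cannot increase on passing to a principal submatrix. A function of a principal submatrix is always evaluated on the smaller index set and then padded with zeros.

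Consider a non-explosive CTMC on a countably infinite space $\mathscr X$, with transition function $M(t)$. Let $\mathscr X_0\subsetneq\mathscr X_1\subsetneq\cdots$ be non-empty finite sets with union $\mathscr X$. Let $Q_r$ be the restriction of the rate matrix to $\mathscr X_r$, and put $M_r=e^{tQ_r}$. Then $M_r\uparrow M(t)$ (Anderson, 1991, Prop. 2.2.14). A collection $\{M_r^{(k)}\}_{r,k\in\mathbb Z_+}$ is *doubly monotone* if
$$M_r^{(k)}\uparrow M_r\ \text{ as }k\to\infty,\qquad M_r^{(k)}\le M_{r+1}^{(k)}\ \text{ for all }r,k.$$

### 2.2 Model of computation

Algorithms are deterministic. They receive $t$ and the entries of a finite rate matrix, and may use arbitrary real constants. An *operation* is an exact real addition, subtraction, multiplication or division, a sign test, or the exponential of a real scalar.

An algorithm is *unnested* if the argument of each exponential is obtained from the inputs and constants by the four arithmetic operations alone. The resulting exponentials may be combined and tested freely. Uniformization, the skeletoid, and Taylor or Padé approximation with shifting, scaling and squaring are all unnested. So are the algorithms in this paper.

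Constants in $O(\cdot)$ are absolute, and logarithms inside $O(\cdot)$ are understood to be at least one.

### 2.3 Phase-type densities and eigenvalues

We use two published results. The first was conjectured by O'Cinneide (1999); see also He et al. (2019).

**Proposition 1 (Yao, 2002).** *If $f$ is the density of the absorption time of a CTMC with $m$ transient states, then $f(v)/v^{m-1}$ is non-increasing on $(0,\infty)$.*

The second is usually stated for non-negative matrices. It extends to Metzler matrices by adding a multiple of the identity.

**Proposition 2 (Dmitriev and Dynkin, 1946; Kellogg and Stephens, 1978).** *Every eigenvalue $w$ of a Metzler matrix $B$ of order $m\ge3$ satisfies*
$$\operatorname{Re}w+|\operatorname{Im}w|\tan(\pi/m)\le\rho(B).$$
*For $m\le2$ the eigenvalues are real.*

## 3 Approximating transition probabilities at high rates

Throughout Sections 3.1 and 3.2, $Q$ is an arbitrary rate matrix of order $N$, and
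$$A=tQ,\qquad M=e^A,\qquad \lambda=\max_x|A_{x,x}|.$$
We assume neither reversibility nor irreducibility, and the non-zero rates may be arbitrarily small. All proofs are in Appendix B.

### 3.1 Resolvent squaring

Let $T_n$ have the gamma distribution with shape $n$ and rate $n$, so that it has mean $1$ and variance $1/n$. For a Metzler matrix $B$ with $\rho(B)\le0$,
$$(I-B/n)^{-n}=\mathbb E\,[e^{T_nB}].\tag{1}$$
When $n=2^s$, the left side takes one inversion and $s$ squarings. Ross (1987) proposed this approximation for CTMCs.

The next result shows that it has small relative error in every entry that was not much larger at an earlier time.

**Proposition 3.** *Let $K\ge2$ be an integer, let $B$ be a Metzler matrix of order at most $K$ with $\rho(B)\le0$, and let $g(v)=[e^{vB}]_{x,y}$. Suppose that*
$$g(1)\le\gamma\qquad\text{and}\qquad g(v)\le e^K\gamma\ \text{ for all }v\in[0,1].$$
*If $\epsilon\in(0,1]$ and $n\ge(14K)^7/\epsilon$, then $|\mathbb E[g(T_n)]-g(1)|\le\epsilon\gamma$.*

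Transition probabilities never exceed one, which gives a first consequence. Write $R^{(s)}=(I-2^{-s}A)^{-2^s}$.

**Proposition 4.** *Let $\epsilon,\eta\in(0,1]$ and $K=N+1+\lceil\log(1/\eta)\rceil$. If $2^s\ge(14K)^7/\epsilon$, then for all $x,y$,*
$$|R^{(s)}_{x,y}-M_{x,y}|\le\epsilon\max\{M_{x,y},\eta\}.$$
*For the smallest such $s$, computing $R^{(s)}$ takes $O(N^3\log(K/\epsilon))$ operations, independently of $\lambda$.*

The choice $\eta=1$ controls the absolute error. Smaller values of $\eta$ control the relative error of all probabilities above $\eta$.

### 3.2 The cascade

The threshold $\eta$ cannot be dropped from Proposition 4. The scalar $(1+\lambda/n)^{-n}$ is within a constant factor of $e^{-\lambda}$ only when $n$ is of order $\lambda^2$ or more. A single shift $e^A=e^ae^{A-aI}$ does not help, because for $A=\operatorname{diag}(0,-\lambda)$ no $a$ is close to both eigenvalues.

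We therefore need several shifts, and a way to divide $e^A$ among them without cancellation. The next result provides it.

**Proposition 5.** *Let $B$ be a Metzler matrix of order at most $N$ with $-1\le\rho(B)<0$. Let $z$ maximize $[(I-B)^{-1}]_{z,z}$, and let $B'$ be $B$ with row and column $z$ deleted. Then*
$$0\le e^{vB}-e^{vB'}\le e^{4N}\big(e^{B}-e^{B'}\big)\qquad\text{for all }v\in[0,1].$$

The difference $e^{vB}-e^{vB'}$ collects the paths that visit $z$. A path that has reached $z$ can be prolonged by returns to $z$ at a bounded loss of weight. Hence this difference satisfies the growth hypothesis of Proposition 3 in *every* entry. The remaining paths live on a smaller state space, where the argument can be repeated with a new shift.

> **Algorithm 1: The cascade**
>
> **Input:** $A$ of order $N$, and $s\in\mathbb Z_+$. Put $n=2^s$ and $A_N=A$.
>
> For $j=N,N-1,\dots,1$:
>
> 1. Find a shift $a_j$ with $\rho(A_j)<a_j\le\rho(A_j)+1$.
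> 2. Let $z_j$ index a largest diagonal entry of $((a_j+1)I-A_j)^{-1}$.
> 3. Obtain $A_{j-1}$ from $A_j$ by deleting row and column $z_j$.
> 4. Compute
> $$D_j=\Big(I-\frac{A_j-a_jI}{n}\Big)^{-n}-\Big(I-\frac{A_{j-1}-a_jI}{n}\Big)^{-n},$$
> where the second term is zero for $j=1$.
>
> **Output:** $C^{(s)}=\sum_{j=1}^Ne^{a_j}D_j$.

Appendix A shows how to compute $D_j$ without subtracting the two powers, and how to find the shifts. The following is our main upper bound.

**Proposition 6.** *Let $\epsilon\in(0,1]$ and $2^s\ge(56N)^7/\epsilon$. For every rate matrix of order $N$,*
$$(1-\epsilon)M\le C^{(s)}\le(1+\epsilon)M.$$
*For the smallest such $s$, an unnested algorithm computes $C^{(s)}$ in*
$$O\big(N^4\log(N/\epsilon)+N^3\log\log\lambda\big)$$
*operations, of which $N$ are exponentials. The number of matrix products and inversions does not depend on $\lambda$.*

### 3.3 A matching lower bound

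The remaining dependence on $\lambda$ cannot be removed by an unnested algorithm. Take $t=1$ and consider
$$Q(u)=\lambda\begin{pmatrix}-1&1\\u&-1\end{pmatrix},\qquad [e^{Q(u)}]_{1,1}=e^{-\lambda}\cosh(\lambda\sqrt u),\qquad u\in[1/4,1].\tag{2}$$
Adding an absorbing third state makes this family conservative.

**Proposition 7.** *Suppose that an unnested algorithm, which may depend on $\lambda$, uses at most $k\ge1$ operations and returns $[e^{Q(u)}]_{1,1}$ within a factor of $2$ for every $u\in[1/4,1]$. Then $\log\lambda\le Ck^42^k$ for an absolute constant $C$. In particular,*
$$k\ge(1-o(1))\log_2\log\lambda\qquad\text{as }\lambda\to\infty.$$

The difficulty is that the algorithm may branch on its exponentials and exploit cancellations among them. We show that, on some interval of inputs, the logarithm of its output still stays close to a single rational function of degree at most $k2^k$. By (2), this gives a very accurate rational approximation to $\sqrt u$, which forces the degree to be large.

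### 3.4 Double monotonicity and unbiased estimators

Because our error bounds are explicit, small downward corrections make both approximations doubly monotone. Return to the truncations of Section 2.1. Let $N_r=|\mathscr X_r|$, let $\lambda_r$ be the value of $\lambda$ for $tQ_r$, and put
$$\delta_{r,k}=\frac{2^{-k}}{r+2},\qquad \epsilon_{r,k}=\frac{\delta_{r,k}-\delta_{r+1,k}}2,\qquad \bar\delta_{r,k}=\frac{\delta_{r,k}+\delta_{r+1,k}}2.$$
Let $R_{r,k}$ and $C_{r,k}$ be the approximations to $M_r$ from Proposition 4 (with $\eta=1$) and Proposition 6, at tolerance $\epsilon_{r,k}$. Define, entrywise,
$$\widehat M_r^{(k)}=(R_{r,k}-\bar\delta_{r,k})_+,\qquad \widetilde M_r^{(k)}=(1-\bar\delta_{r,k})\,C_{r,k}.$$

**Proposition 8.** *Both collections are non-negative and doubly monotone. Moreover:*

1. *Every entry of $\widehat M_r^{(k)}$ has absolute error at most $2^{-k-1}$. The matrix costs $O(N_r^3(k+\log N_r))$ operations.*
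2. *Every entry of $\widetilde M_r^{(k)}$ has relative error at most $2^{-k-1}$. The matrix costs $O(N_r^4(k+\log N_r)+N_r^3\log\log\lambda_r)$ operations.*

Relative accuracy gives a rule for choosing the accuracy index that works for all parameter values. Given a sequence $0\le b_i\uparrow b$ and a random index $J$ with positive mass function $p$ on $\mathbb Z_+$, the single-term estimator is
$$Z=b_0+\frac{b_{J+1}-b_J}{p(J)}.$$
It is non-negative and has mean $b$ (Rhee and Glynn, 2015; Biron-Lattes et al., 2021). It can therefore drive a pseudo-marginal sampler (Andrieu and Roberts, 2009).

**Proposition 9.** *Let $p$ be positive and non-increasing, let $\omega\in\mathbb Z_+$ and $\epsilon\in(0,1]$, and put $k_i=\lceil\log_2(1/(\epsilon p(i)))\rceil$. Using the same $J$, construct $Z^{\mathrm E}$ from $b_i=[M_{\omega+i}]_{x,y}$ and $Z^{\mathrm A}$ from $b_i=[\widetilde M^{(k_i)}_{\omega+i}]_{x,y}$. Then $Z^{\mathrm A}$ is a non-negative unbiased estimator of $M(t)_{x,y}$, and*
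$$|Z^{\mathrm A}-Z^{\mathrm E}|\le\epsilon\,M(t)_{x,y}\qquad\text{almost surely.}$$

Thus replacing exact exponentials by the cascade increases the coefficient of variation by at most $\epsilon$, for all rates and all observations of positive probability.

### 3.5 Cost comparisons

The table gives operation counts for the whole matrix, using dense matrix arithmetic.

| Method | Error in entry $(x,y)$ | Operations |
|---|---|---|
| Uniformization | $\epsilon$ | $O(N^3(\lambda+\log(1/\epsilon)))$ |
| Skeletoid | $\epsilon$ | $O(N^3\log(\lambda/\epsilon))$ |
| Taylor with squaring (Shao et al., 2014) | $\epsilon M_{x,y}$ | $O(N^3\log((N+\lambda)/\epsilon))$ |
| Resolvent squaring (Proposition 4) | $\epsilon$ | $O(N^3\log(N/\epsilon))$ |
| Cascade (Proposition 6) | $\epsilon M_{x,y}$ | $O(N^4\log(N/\epsilon)+N^3\log\log\lambda)$ |

The cascade has an extra factor of $N$ in the term that does not involve $\lambda$. Its advantage is therefore asymptotic in the rates.

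## 4 Related work

Biron-Lattes et al. (2021) introduced double monotonicity and the skeletoid, and bounded their errors in operator norm. Sherlock (2021) develops uniformization and scaling and squaring for statistical use. The closest results on entrywise relative accuracy are those of Xue and Ye (2013) and Shao et al. (2014). Their general methods use a number of squarings logarithmic in the norm of the matrix. They also provide rounding error analyses, which we do not.

Formula (1) is the backward Euler method, or Post–Widder inversion. For analytic semigroups, its convergence in norm at a rate independent of the generator's norm is classical (Crouzeix et al., 1993). Proposition 1 implies $\|tQe^{tQ}\|_\infty\le2(N-1)$ for conservative $Q$, so the absolute-error case of Proposition 4 could also be assembled from known results. Recent work on rational approximation gives refined absolute bounds on half-lines and sectors (Güttel and Shao, 2026; Xue and Zhang, 2026). Such bounds do not control the relative error of arbitrarily small entries.

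For symmetric matrices, Micchelli and Willoughby (1979) obtain a decomposition into non-negative terms by interpolating at the eigenvalues. The cascade uses principal submatrices and needs no symmetry. The return-probability bound inside the proof of Proposition 5 is of a classical type in the theory of regenerative phenomena (Bloomfield, 1971; Kingman, 1972).

Renegar (1987) proved that approximating polynomial zeros has doubly logarithmic arithmetic complexity. Our computation of the shifts combines binary search with Newton's method, an idea also developed by Ye (1994). Renegar's lower bound concerns algebraic algorithms and does not allow exponentials. To handle them we use Wronskians, as Voorhoeve and van der Poorten (1975) and Koiran et al. (2015) do for counting zeros. The final parity argument is in the spirit of Newman (1964).

To our knowledge, the cascade, its error bound, and the lower bound with exponentials are new.

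## 5 Conclusions

The logarithmic dependence of the skeletoid on the rates is not intrinsic to doubly-monotone approximation. It disappears for absolute error. For relative error it can be lowered to $\log\log\lambda$, and no further among unnested algorithms.

These are statements about exact operation counts. They do not bound bit complexity, since even evaluating $e^{-\lambda}$ to fixed relative accuracy requires about $\log_2\lambda$ bits of $\lambda$. Our constants are conservative, and we have not tested the methods numerically. We leave open whether the factor $N^4$ can be reduced to $N^3$, and whether nested exponentials can beat the lower bound.

## Appendix A: Implementation details

### A.1 Squaring a difference without subtraction

Let $B$ be Metzler. Order the state $z$ last and write
$$B=\begin{pmatrix}B'&b\\c^{\mathsf T}&-q\end{pmatrix},\qquad b,c\ge0.$$
For real $\zeta>\rho(B)$, let $G=(\zeta I-B)^{-1}$ and $G'=(\zeta I-B')^{-1}$. Block inversion gives
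$$G-G'=\begin{pmatrix}G'b\\1\end{pmatrix}G_{z,z}\begin{pmatrix}c^{\mathsf T}G'&1\end{pmatrix}=\frac{G_{\cdot,z}\,G_{z,\cdot}}{G_{z,z}}.\tag{3}$$

For step 4 of Algorithm 1, take $B=A_j-a_jI$ and $z=z_j$, and initialize
$$U=(I-B/n)^{-1},\qquad V=(I-B'/n)^{-1},\qquad D=U_{\cdot,z}U_{z,\cdot}/U_{z,z}.$$
Then $D=U-V$ by (3). The simultaneous update
$$(U,V,D)\leftarrow(U^2,\ V^2,\ DU+VD)$$
preserves this identity and involves only non-negative matrices. After $s$ updates, $D=D_j$.

### A.2 Computing the shifts

**Lemma 10.** *Each shift $a_j$ can be found with $O(N^3+N^2\log\log\lambda)$ arithmetic operations and sign tests.*

*Proof.* Let $\rho=\rho(A_j)\in[-\lambda,0]$. Compute the monic characteristic polynomial $\chi$ of $A_j$ in $O(N^3)$ operations by Hessenberg reduction (Cohen, 1993, Section 2.2). For $a>\rho$, all zeros of the real polynomial $\chi(a+\cdot)$ have negative real part, so its coefficients are positive. Hence $\chi,\chi',\dots,\chi^{(j)}$ are all positive on $(\rho,\infty)$.

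Start from $b=-\lambda$ and process $i=j-1,\dots,0$. Before stage $i$ we maintain the invariant
$$-\lambda\le b\le\rho+\tfrac12,\qquad \chi^{(l)}(b)\ge0\ \text{ for all }l>i.$$
Put $F(x)=\chi^{(i)}(b+x)$. Its non-constant coefficients are non-negative. If $F(0)\ge0$, leave $b$ unchanged.

Otherwise $F$ is increasing and convex on $[0,\infty)$ and has a unique positive zero $x^*$. Since $\chi^{(i)}>0$ on $(\rho,\infty)$, we have $b+x^*\le\rho$, and so $x^*\le\lambda$. We find $x\in[x^*,x^*+\frac12]$ and replace $b$ by $b+x$. This preserves the invariant.

After the last stage, all Taylor coefficients of $\chi$ at $b$ are non-negative. Thus $\chi$ has no zero in $(b,\infty)$, and $b\ge\rho$. We return $a_j=b+\frac12$.

It remains to find $x$. If $F(\frac12)\ge0$, take $x=\frac12$. Otherwise compute $2^{2^l}$ for $l=0,\dots,L$ by squaring, where $L$ is the least index with $2^{2^L}\ge2\lambda$. These numbers allow a binary search over powers of two, which brackets $x^*$ within a factor of two using $L+1$ evaluations of $F$. A further $\lceil\log_2N\rceil$ bisections give $x\ge x^*$ with relative error $d=(x-x^*)/x^*\le1/N$.

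Now apply Newton's method. By convexity the iterates remain at least $x^*$. Since $F''$ is non-decreasing and $xF''(x)\le NF'(x)$, the next iterate $x_+$ satisfies
$$x_+-x^*\le\frac{F''(x)}{2F'(x)}(x-x^*)^2\le\frac N{2x^*}(x-x^*)^2.$$
So $Nd/2$ starts at no more than $1/2$, and each step replaces it by at most its square. After $L+1$ steps, $x-x^*\le\frac12$.

There are at most $N$ stages. Each uses $O(\log N+\log\log\lambda)$ polynomial evaluations of cost $O(N)$. ∎

## Appendix B: Proofs

**Proof of Proposition 3.** If $\gamma=0$, the analytic function $g$ vanishes identically. Otherwise divide $g$ by $\gamma$, so that we may take $\gamma=1$.

*Step 1: growth after time one.* We claim that
$$g(v)\le v^K\qquad(v\ge1).\tag{4}$$
Suppose first that $\rho(B)<0$ and that all off-diagonal entries of $B$ are positive. Let $e_y$ be the $y$-th basis vector. Then $f=(-B)^{-1}e_y$ is positive, and $\operatorname{diag}(f)^{-1}B\operatorname{diag}(f)$ is a rate matrix with row sums $-e_y/f_y$. Its absorption time from $x$ has density $[e^{vB}]_{x,y}/f_x$. Proposition 1 therefore gives $[e^{vB}]_{x,y}\le v^K[e^B]_{x,y}$ for $v\ge1$. Every Metzler matrix with $\rho\le0$ is a limit of such matrices, which proves (4).

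*Step 2: a crude bound at complex times.* The Laplace transform $\hat g$ is rational and vanishes at infinity. It has at most $K$ poles $w_i$, counted with multiplicity, and all are eigenvalues of $B$. By Proposition 2,
$$\operatorname{Re}w_i+(2/K)|\operatorname{Im}w_i|\le0.\tag{5}$$
On the line $\operatorname{Re}\zeta=K$, the hypothesis and (4) give
$$|\hat g(\zeta)|\le\frac{e^K}K+\int_1^\infty(ve^{-v})^K\,dv\le\frac{2e^K}K.$$
Let $^*$ denote reflection in this line. The function $\hat g(\zeta)\prod_i(\zeta-w_i)/(\zeta-w_i^*)$ is analytic to the left of the line, vanishes at infinity, and has modulus $|\hat g|$ on the line. By the maximum principle and the identity $|\zeta-w_i^*|=|\zeta^*-w_i|$,
$$|\hat g(\zeta)|\le\frac{2e^K}K\prod_i\frac{|\zeta^*-w_i|}{|\zeta-w_i|}\qquad(\operatorname{Re}\zeta\le K).$$

Let $\Gamma$ consist of the two rays $\zeta=K+u(-1/K\pm\mathrm i)$, $u\ge0$, oriented upwards. The real linear functional $\operatorname{Re}\pm(2/K)\operatorname{Im}$ has norm at most $\sqrt2$. It equals $K+u/K$ at $\zeta$, and it is non-positive at $w_i$ by (5). Hence $|\zeta-w_i|\ge u/(\sqrt2K)$. Since $|\zeta^*-\zeta|=2u/K$, each ratio in the product is at most $1+2\sqrt2<4$. Thus $|\hat g|\le2(4e)^K/K$ on $\Gamma$.

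For complex $v$ with $|v-1|\le1/(4K)$ and $\zeta\in\Gamma$,
$$\operatorname{Re}(v\zeta)\le K-\frac uK+\frac{K+2u}{4K}=K+\frac14-\frac u{2K}.$$
The inversion formula $g(v)=(2\pi\mathrm i)^{-1}\int_\Gamma e^{v\zeta}\hat g(\zeta)\,d\zeta$ holds for real $v>0$ by residues. It extends to this disc by analytic continuation. Using $|d\zeta|\le(\sqrt5/2)\,du$, we obtain
$$|g(v)|\le\frac{2\sqrt5\,e^{1/4}}{\pi}(4e^2)^K\le2^{5K+1}\qquad\big(|v-1|\le1/(4K)\big).\tag{6}$$

*Step 3: a constant bound on a smaller disc.* Let $P$ be the Taylor polynomial of $g$ at $1$ of degree $d=6K$, and put $L=1/(8K)$. By (6) and Cauchy's estimates,
$$|g(v)-P(v)|\le2^{5K+1-d}\le\tfrac12\qquad(|v-1|\le L).$$
On the real interval $[1,1+L]$, (4) gives $0\le g\le e^{1/8}$, so $|P|\le2$ there. Bernstein's inequality for the growth of a polynomial away from an interval then yields, for complex $v$,
$$|P(v)|\le2\exp\Big(d\operatorname{arccosh}\frac{|v-1|+|v-1-L|}{L}\Big).$$
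Put $h=L/(4d^2)=1/(1152K^3)$. For $|v-1|\le h$, the exponent is at most $d\operatorname{arccosh}(1+2h/L)\le2d\sqrt{h/L}=1$. Therefore
$$|g(v)|\le2e+\tfrac12\le6\qquad(|v-1|\le h).\tag{7}$$

*Step 4: averaging.* By (7), $|g'(1)|\le6/h$. For $|v-1|\le h/2$, the remainder of the linear Taylor expansion is at most $12(v-1)^2/h^2$. For real $v$ with $|v-1|>h/2$, we have $|g(1)+g'(1)(v-1)|\le16(v-1)^2/h^2$. Hence for all $v\ge0$,
$$|g(v)-g(1)-g'(1)(v-1)|\le\frac{16(v-1)^2}{h^2}+g(v)\mathbf 1\{|v-1|>h/2\}.$$
Put $\sigma=nh^2$. The assumption on $n$ gives $\sigma\ge64K/\epsilon$. Taking expectations,
$$|\mathbb E[g(T_n)]-g(1)|\le\frac{16}\sigma+\mathbb E\big[g(T_n);\,|T_n-1|>h/2\big].$$

By the hypothesis and (4), $g(v)\le e^{K+K|v-1|}$ for $v\ge0$. The gamma moment generating function gives $\mathbb E[e^{\theta|T_n-1|}]\le2e^{\theta^2/n}$ for $0\le\theta\le n/2$. Take $\theta=nh/4\in[K,n/2]$. The last expectation is then at most
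$$2\exp\Big(K-\frac{(\theta-K)h}2+\frac{\theta^2}n\Big)\le e^{2K-\sigma/16}\le e^{-\sigma/32}\le\frac{12}\sigma.$$
The total error is at most $28/\sigma\le\epsilon$. ∎

**Proof of Proposition 4.** Apply Proposition 3 with $B=A$ and $\gamma=\max\{M_{x,y},\eta\}$. Its hypothesis holds because $g(v)\le1\le e^K\eta$. The error bound follows from (1). One inversion and $s$ squarings cost $O(N^3(s+1))$ operations. ∎

**Proof of Proposition 5.** Let $p(v)=[e^{vB}]_{z,z}$. We first show that
$$e^{-4N}\le p(v)\le1\qquad(0\le v\le1).\tag{8}$$

For every eigenvalue $w$ of $B$, the number $1/(1-w)$ has positive real part. For $w=\rho(B)$ it is at least $1/2$. Hence $\operatorname{tr}(I-B)^{-1}\ge1/2$, and the choice of $z$ gives
$$\hat p(1)=[(I-B)^{-1}]_{z,z}\ge\frac1{2N}.$$

The vector $f=(-B)^{-1}\mathbf 1$ is positive. Conjugating $B$ by $\operatorname{diag}(f)$ produces a rate matrix and leaves $p$ unchanged. So $p(v)$ is the probability that a killed CTMC started at $z$ is at $z$ at time $v$. In particular $p\le1$.

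This chain alternates between stays at $z$, which are exponential with rate $q=-B_{z,z}$, and independent absences distributed as some $\xi\in(0,\infty]$. Killing counts as an infinite absence. The renewal equation gives
$$\hat p(1)=\frac1{1+q\,\mathbb E[1-e^{-\xi}]}.$$
Since $\xi\wedge1\le2(1-e^{-\xi})$, it follows that $q\,\mathbb E[\xi\wedge1]\le4N$.

Construct the alternating process from a Poisson process of rate $q$, whose points $\tau_i$ carry independent copies $\xi_i$ of $\xi$. A point that finds the chain at $z$ starts an absence of length $\xi_i$, and all other points are ignored. If no point satisfies $\tau_i\le v<\tau_i+\xi_i$, then the chain is at $z$ at time $v$. The number of such points is Poisson with mean $q\,\mathbb E[\xi\wedge v]$, which is at most $4N$ for $v\le1$. This proves (8).

Now fix $x,y$ and put $g(v)=[e^{vB}-e^{vB'}]_{x,y}$. In the notation of Appendix A.1, define two non-negative measures on $[0,\infty)$:

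- $\phi$ is the unit mass at zero if $x=z$, and otherwise has density $[e^{vB'}b]_x$;
- $\psi$ is the unit mass at zero if $y=z$, and otherwise has density $[c^{\mathsf T}e^{vB'}]_y$.

Identity (3) says that $\hat g=\hat\phi\,\hat p\,\hat\psi$. With $\nu=\phi*\psi$, this means
$$g(v)=\int_{[0,v]}p(v-u)\,\nu(du).$$
By (8), $0\le g(v)\le\nu([0,1])\le e^{4N}g(1)$ for $v\in[0,1]$. ∎

**Proof of Proposition 6.** Fix $j$, and put $B=A_j-a_jI$, $B'=A_{j-1}-a_jI$ and $z=z_j$. These satisfy the hypotheses of Proposition 5. For states $x,y$ of $A_j$, let $g(v)=[e^{vB}-e^{vB'}]_{x,y}$. By (1), $[D_j]_{x,y}=\mathbb E[g(T_n)]$.

If $x=z$, then $g(v)$ is an entry of $e^{vB}$. Otherwise, decomposing at the first visit to $z$ gives
$$g(v)=\int_0^v[e^{uB'}b]_x\,[e^{(v-u)B}]_{z,y}\,du.$$
This is the $(x,y)$ entry of the upper right block of
$$\exp\left(v\begin{pmatrix}B'&be_z^{\mathsf T}\\0&B\end{pmatrix}\right).$$
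In both cases $g$ is an entry of the exponential of a Metzler matrix of order less than $2N$ with $\rho<0$.

By Proposition 5, we may apply Proposition 3 with $K=4N$ and $\gamma=g(1)$. After multiplying by $e^{a_j}$, we obtain
$$\big|e^{a_j}D_j-(e^{A_j}-e^{A_{j-1}})\big|\le\epsilon\,(e^{A_j}-e^{A_{j-1}}).$$
Both sides vanish outside the index set of $A_j$. The differences $e^{A_j}-e^{A_{j-1}}$ telescope to $M$, so summing over $j$ gives $|C^{(s)}-M|\le\epsilon M$.

Each of the $N$ iterations uses one shift computation, three inversions, $O(s)$ matrix products and one exponential. Lemma 10 and $s=O(\log(N/\epsilon))$ give the stated count. The shifts are computed without exponentials, so the algorithm is unnested. ∎

The lower bound needs a lemma on sums of exponentials. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. An *$m$-sum* on a bounded interval $\mathcal I$ is a function
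$$H=\sum_iP_ie^{C_i}$$
with at most $m$ terms. Here the $P_i$ are real polynomials, the $C_i$ are real rational functions without poles in $\mathcal I$, and all have degree at most $m$. Their coefficients are unrestricted.

**Lemma 11.** *There is an absolute constant $c$ with the following property. If $H$ is an $m$-sum on $\mathcal I$ with $m\ge2$, then there is a subinterval of length at least $m^{-c}|\mathcal I|$ on which either $H\equiv0$, or $H$ has no zero and*
$$\big|\log|H|-C_i-\kappa\big|\le m^c$$
*for some index $i$ and some constant $\kappa$.*

*Proof.* Assume $H\not\equiv0$. Relabel so that $f_i=P_ie^{C_i}$, $i\le m'$, form a basis for the span of the terms. These functions are analytic, so the Wronskians $W_j=W(f_1,\dots,f_j)$ are not identically zero.

If $C_i$ has denominator $q_i$, then $f_i^{(l)}$ equals $e^{C_i}q_i^{-2l}$ times a polynomial of degree at most $m+2ml$. Consequently
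$$W_j=R_j\,e^{C_1+\dots+C_j},$$
where $R_j$ is a non-zero rational function of degree at most $2m^3$.

*Step 1: choosing an interval.* Consider the functions $R_j$, together with those differences $C_i'-C_j'$ that are not identically zero. In total they have at most $Z=O(m^4)$ complex zeros and poles, counted with multiplicity. Choose $\mathcal I_0\subset\mathcal I$ of length $|\mathcal I|/((Z+1)(2Z+1))$, at distance at least $Z|\mathcal I_0|$ from the real parts of all these points.

On $\mathcal I_0$, each of these rational functions has logarithmic derivative bounded by $1/|\mathcal I_0|$. So it has constant sign, and its modulus varies by a factor of at most $e$. Put $W_0=1$ and $w_j=W_j/W_{j-1}$. Then $|w_j|$ is within a factor $e^2$ of a constant multiple of $e^{C_j}$ on $\mathcal I_0$.

Define
$$H_0=H,\qquad H_j=w_j\,(H_{j-1}/w_j)'.$$
Jacobi's identity for Wronskians gives $H_j=W(f_1,\dots,f_j,H)/W_j$, so $H_{m'}\equiv0$. Let $l$ be the first index with $H_l\equiv0$. Then $H_{l-1}$ is a non-zero multiple of $w_l$. By Rolle's theorem, $H_j$ has at most $l-1-j$ zeros in $\mathcal I_0$ for $j<l$. Hence there is a closed interval $\mathcal I_1\subset\mathcal I_0$, of length at least $|\mathcal I_0|/m^2$, on which none of $H_0,\dots,H_{l-1}$ vanishes.

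*Step 2: removing cancellation.* Put $\tau=|\mathcal I_1|/(4m)$. We prove the following by backward induction on $j$. On $\mathcal I_1$ shortened by $(l-1-j)\tau$ at each end, $|H_j|$ is within a factor $(4e^4m)^{l-j}$ of a *non-negative* linear combination of the $e^{C_i}$. The case $j=l-1$ follows from Step 1.

Suppose the claim holds for $j$ on $[\alpha,\beta]$. The function $F=H_{j-1}/w_j$ is monotone and has no zero. After reflecting the interval if necessary,
$$|F(u)|=|F(\alpha)|+\int_\alpha^u|H_j/w_j|.$$
At the loss of a further factor $e^2$, the integrand can be replaced by a non-negative combination of functions $e^{\Phi}$, where $\Phi=C_i-C_j$.

By Step 1, each such $\Phi$ is monotone, with $\mu\le|\Phi'|\le e\mu$ for some $\mu\ge0$. For $u\in[\alpha+\tau,\beta]$ we therefore have
$$\int_0^\tau e^{-e\mu v}\,dv\ \le\ e^{-\max\{\Phi(\alpha),\Phi(u)\}}\int_\alpha^ue^{\Phi}\ \le\ \int_0^{4m\tau}e^{-\mu v}\,dv.$$
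The two outer quantities do not depend on $u$. Since $4m\ge e$, their ratio is at most $4m$. Thus $\int_\alpha^ue^\Phi$ is within a factor $4m$ of a multiple of $e^{\Phi(u)}$ if $\Phi$ increases, and of a constant otherwise. Multiplying by $|w_j|$ loses another factor $e^2$ and proves the claim for $j-1$.

*Step 3: selecting one term.* On the middle half of $\mathcal I_1$, the function $|H|$ is now within a factor $m(4e^4m)^m$ of $\max_ic_ie^{C_i}$, for some $c_i\ge0$. All differences $C_i-C_j$ are monotone there. So the set on which a given term attains the maximum is an interval, and one of these intervals has length at least $|\mathcal I_1|/(2m)$. It has the required properties. ∎

**Proof of Proposition 7.** Fix a sequence of outcomes of the algorithm's sign tests. Along it, the algorithm evaluates at most $k$ exponentials $e^{B_i(u)}$. Each arithmetic operation at most doubles the largest degree among numerators and denominators. Since the algorithm is unnested, each $B_i$ is a rational function of degree at most $2^k$.

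For the same reason, every computed value is a ratio of two polynomials in $u,e^{B_1},e^{B_2},\dots$ of total degree at most $2^k$. The denominator is non-zero at every input that follows this sequence of outcomes.

Each such polynomial is an $m$-sum with $m=2^{k(k+1)}$, because it involves at most $(2^k+1)^k$ monomials in the exponentials. Its exponents are integer combinations of the $B_i$. Every such combination has degree at most $d=k2^k\le m$.

Start with the interval $[1/4,1]$ and follow the computation. At each sign test, apply Lemma 11 to the numerator of the tested value. The outcome of the test is constant on the resulting subinterval. At the end, apply the lemma to the numerator and the denominator of the positive output $Y(u)$. We obtain an interval $\mathcal I$ with
$$|\mathcal I|\ge\tfrac34\,m^{-c(k+2)},$$
on which $\log Y$ is within $2m^c$ of a constant plus an integer combination of the $B_i$.

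By (2) and the accuracy assumption, $|\log Y(u)-\lambda(\sqrt u-1)|\le\log4$. Hence there is a rational function $P/S$ in lowest terms, of degree at most $d$, with
$$\Big|\frac{P(u)}{S(u)}-\sqrt u\Big|\le\delta:=\frac{2m^c+2}\lambda\qquad(u\in\mathcal I).$$

Let $F(v)=P(v^2)-vS(v^2)$. This polynomial has degree at most $2d+1$ and a non-zero odd part. Rescale $P$ and $S$ so that $\max_{[-1,1]}|F|=1$. Since $2vS(v^2)=F(-v)-F(v)$, we have $|S(v^2)|\le2$ for $v\in[1/2,1]$. It follows that $|F|\le2\delta$ on the interval $\mathcal I'=\{\sqrt u:u\in\mathcal I\}$, which has length at least $|\mathcal I|/2$.

Chebyshev's bound on polynomial growth now gives
$$1\le\Big(\frac8{|\mathcal I'|}\Big)^{2d+1}\max_{\mathcal I'}|F|\le2\delta\Big(\frac{16}{|\mathcal I|}\Big)^{2d+1}.$$
Taking logarithms,
$$\log\lambda\le\log(4m^c+4)+(2d+1)\log(16/|\mathcal I|)=O(k^42^k).\qquad∎$$

**Proof of Proposition 8.** We have $\bar\delta_{r,k}+\epsilon_{r,k}=\delta_{r,k}$ and $\bar\delta_{r,k}-\epsilon_{r,k}=\delta_{r+1,k}$. Propositions 4 and 6 therefore give
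$$(M_r-\delta_{r,k})_+\le\widehat M_r^{(k)}\le(M_r-\delta_{r+1,k})_+,$$
$$(1-\delta_{r,k})M_r\le\widetilde M_r^{(k)}\le(1-\delta_{r+1,k})M_r.$$
Also $M_r\le M_{r+1}$ and $\delta_{r,k+1}\le\delta_{r+1,k}$. So in each line, the upper bound at $(r,k)$ is at most the lower bounds at $(r+1,k)$ and at $(r,k+1)$. This proves monotonicity in both indices.

The error bounds and convergence follow from $\delta_{r,k}\le2^{-k-1}$. Finally, $r<N_r$ implies $\log(1/\epsilon_{r,k})=O(k+\log N_r)$, which gives the operation counts. ∎

**Proof of Proposition 9.** The indices $k_i$ are non-decreasing, so the sequence defining $Z^{\mathrm A}$ is non-negative and non-decreasing by Proposition 8. Put $\mu=M(t)_{x,y}$ and
$$d_i=\big[M_{\omega+i}-\widetilde M^{(k_i)}_{\omega+i}\big]_{x,y}.$$
The same proposition gives $0\le d_i\le\epsilon\mu\,p(i)/2$. In particular $d_i\to0$, so the sequence converges to $\mu$. Hence $Z^{\mathrm A}$ is non-negative and unbiased. Since $p$ is non-increasing,
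$$|Z^{\mathrm A}-Z^{\mathrm E}|\le d_0+\frac{\max\{d_J,d_{J+1}\}}{p(J)}\le\epsilon\mu.\qquad∎$$
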